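# Ties in weighted sum sandwich algorithms: limits of the modified criterion space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted sum sandwich algorithm solves a multi-objective linear program with at most $2^q$ expansions of its inner approximation, where $q$ is the number of vertices of the modified criterion space. We show that this bound cannot be made subexponential, even if the number of facets is small as well. For $p=15,18,21,\ldots$ objectives we construct an instance with $2p+2$ vertices and $3p$ facets that needs at least $3^{p/3}$ expansions, already at inverse-polynomial precision. This holds when the solver returns the centre of the optimal solution set and facets are selected with the distance of Solanki et al., with or without recalculation. In the same setting, for every fixed $p=6,9,12,\ldots$, there are instances with $O(n)$ vertices and facets whose exact solution needs $n^{p/3}$ expansions. Furthermore, we determine the exact maximum of $q$ given the number of nondominated vertices, provided that the upper bound on the objectives is at least the nadir point.

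**Keywords:** multi-objective linear programming, sandwich algorithm, weighted sum scalarization, lower bound

## 1 Introduction

A multi-objective linear program (MOLP) with $p\ge2$ objectives has the form
$$\min\ Cx\quad\text{s.t. } x\in\mathcal X,$$
where $\mathcal X$ is a polyhedron. The aim is to describe the nondominated part $\mathcal Y_N$ of the criterion space $\mathcal Y=C\mathcal X$. A sandwich algorithm does so with an inner approximation (IPS) and an outer approximation (OPS). In the version of Solanki et al. [2], the facet of the IPS that is furthest from the OPS supplies the weights for the next weighted sum scalarization (WSS).

Koenen et al. [1] apply this algorithm to the modified criterion space (MCS)
$$\mathcal Y_{MCS}=(\mathcal Y+\mathbb R^p_{\ge0})\cap\{y\mid y\le y^{\rm UB}\}.$$
A WSS problem can have many optimal points, and their analysis allows the solver to return any of them. They show that each face causes at most one expansion of the IPS. If the MCS has $q$ vertices, this gives at most $2^q$ expansions, and $O(q^{\lfloor p/2\rfloor})$ for fixed $p$. They then use $q\le m2^p$, where $m$ is the number of nondominated vertices.

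Csirmaz [3] proves the same bound $2^q$ for a general inner approximation algorithm. He also shows that $q+f$ calls suffice, with $f$ the number of facets, if every returned point is a vertex in criterion space. Lexicographic optimization ensures this, as in Bökler and Mutzel [4]. Bremner [5] shows that intermediate convex hulls can have superpolynomially many facets, but this concerns the cost of maintaining the hull and not the number of optimizations. Lammel and Küfer [6] prove convergence rates of optimal order for a class of sandwich algorithms. None of these results decides whether a solver without lexicographic optimization can cause far more than $q+f$ iterations once a distance guides the search.

We make two contributions. First, we show that it can (Theorem 5.1). With a solver that returns the centre of the optimal set, the exact distance of [2] and the variant CUR of [1] need $2^{\Omega(q+f)}$ expansions on suitable instances. For fixed $p=6,9,12,\ldots$ they need $\Omega((q+f)^{p/3})$. This holds however ties between facets are broken, and all weights that are used are strictly positive. The instances are built on joins of polygons, a known example of polytopes with many more faces than vertices and facets (see [7, 8]).

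Second, for $y^{\rm UB}$ at least the nadir point, we replace $q\le m2^p$ by the exact maximum (Theorem 5.2). The closest earlier work is that of Burton and Ozlen [9]. They describe the vertices of this polytope through subsets of the objectives, as we do, and derive lower bounds on their number.

## 2 Notation

We assume that $\mathcal Y_N$ is nonempty and bounded, and that $y^{\rm UB}\ge y^{\rm N}$, the nadir point. We work with $z=y^{\rm UB}-y$. The MCS then becomes a polytope $K\subseteq\mathbb R^p_{\ge0}$, and the WSS maximizes $w^\intercal z$. The unit vectors are $e^1,\dots,e^p$, and $\|\cdot\|$ is the Euclidean norm.

We use two standard facts on polytopes (see e.g. [10]).

- **Joins.** A join is the convex hull of polytopes that lie in affinely independent subspaces. Each of its facets is a facet of one factor joined with all other factors.
- **Stacking.** Let a finite set $U$ lie strictly beyond the facet $B$ of a polytope $L$ and strictly beneath all other facets. Then the facets of $\operatorname{conv}(L\cup U)$ are those of $L$ and of $\operatorname{conv}(B\cup U)$, except $B$.

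## 3 WSS sandwich algorithm

### 3.1 General steps

In our coordinates, Algorithm 1 of [1] consists of the following steps.

0. The IPS is the convex hull of $0$ and the anchor points, which maximize the individual coordinates. The OPS is the bounding box of $K$.
1. Select an unvisited facet $w^\intercal z\le w_0$ of the IPS with the largest distance. Stop if there is none or if this distance is at most $\varepsilon$.
2. Solve the WSS with weight $w$ to obtain a point $\bar z$.
3. Add $\bar z$ to the IPS and the cut $w^\intercal z\le w^\intercal\bar z$ to the OPS. Return to step 1.

An iteration is an *expansion* if $\bar z$ was not yet in the IPS.

### 3.2 Decisions within the algorithm

The *distance* of a facet is
$$\frac{\max\{w^\intercal z\mid z\in{\rm OPS}\}-w_0}{\|w\|}.$$
SOL evaluates it with the current OPS. CUR evaluates it only once, in the first step 1 in which the halfspace is a facet. As the OPS shrinks, the CUR distance is never below the SOL distance. Below, "distance" refers to whichever of the two is used.

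In our instances, $\mathcal X$ is a standard simplex and $z=Zx$ for a matrix $Z$. The *central solver* returns the average of the optimal columns of $Z$. The corresponding $x$ is the analytic centre of the optimal face of $\mathcal X$, and it is also the optimal solution of least norm. All computations are exact.

## 4 Instances

Let $p=3k$, where either $n=3$ and $k\ge5$, or $n\ge5$ and $k\ge2$. In both cases
$$\cos^2(\pi/n)>1/k.\tag{1}$$
Split the coordinates into $k$ blocks of three. Let $T_b$ be the triangle spanned by the unit vectors of block $b$. Let $E_b$ be the parallel plane through the origin, identified isometrically with $\mathbb R^2$.

Let $R=\{\xi\in\mathbb R^2\mid a_j^\intercal\xi\le1,\ j=1,\dots,n\}$ be a regular $n$-gon with unit normals $a_j$, indexed cyclically. The midpoint of edge $j$ is $a_j$, and the vertices have norm $1/\cos(\pi/n)$. All points that we add lie in the open simplex
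$$\Pi=\{z\mid \mathbf 1^\intercal z>1,\ \ \mathbf 1^\intercal z-z_i<1\text{ for all } i\}\subseteq(0,1)^p.$$

### 4.1 The base

**Lemma 4.1.** *There is a polytope $L=\operatorname{conv}(\{0,e^1,\dots,e^p\}\cup V)$ with $V\subseteq\Pi$, $|V|\le kn$ and at most $p+1+k(kn+3)$ facets, which has a facet $B$ with the following properties.*

1. *$B$ lies in the closure of $\Pi$ and is the join of polygons $g_b+\rho R\subseteq g_b+E_b$, where $\rho>0$ and each $g_b$ is orthogonal to $E_1,\dots,E_k$.*
2. *Every other facet that shares a ridge with $B$ contains a unit vector.*

*For $n=3$ we can take $V=\emptyset$.*

*Proof.* Start with the simplex $\operatorname{conv}\{0,e^1,\dots,e^p\}$, and let $B$ be the join of $T_1,\dots,T_k$. For $n=3$ this suffices, with $\rho=1/\sqrt6$.

Otherwise put $\rho=1/(5k)$ and do the following for $b=1,\dots,k$. Let $o$ be the average of the centres of the $k$ factors of $B$, and let $\nu$ be the outer unit normal of $B$. The polygon $o+\rho R\subseteq o+E_b$ lies in the relative interior of $B$. For small $h>0$, its translate $R_b=o+h\nu+\rho R$ therefore lies in $\Pi$, beyond $B$ and strictly beneath all other facets. Add its vertices to $V$.

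The polytope $W=\operatorname{conv}(B\cup R_b)$ is the join of $\operatorname{conv}(T_b\cup R_b)$ with $k-1$ polygons, so it has at most $kn+5$ facets. By stacking, $L$ gains at most $kn+3$ facets. The new $B$ is the facet in which $R_b$ replaces $T_b$.

Property 1 holds at the end, since every $o$ and $\nu$ is orthogonal to all $E_b$. Every facet of the final $B$ meets $R_k$, so the neighbours of $B$ are facets of the last $W$. Each facet of that $W$ other than $B$ contains a vertex of $T_k$. □

We refer to the facets in property 2 as *walls*.

### 4.2 The cap

Let $o=\frac1k\sum_bg_b$, let $\nu$ be the outer unit normal of $B$, and put
$$c=o+H\nu,\qquad K_0=\operatorname{conv}(L\cup\{c\}).$$
Here $H>0$ is such that $c$ lies in $\Pi$ and strictly beneath the other facets of $L$. For $n=3$ we take $c=\frac2{2p-1}\mathbf 1$. For $n\ge5$ we take $H$ as small as Lemma 5.1 requires.

Every point can be written uniquely as
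$$z=c+\sum_b\big(\theta_b(g_b-c)+\rho\,\xi_b\big),\qquad \theta_b\in\mathbb R,\ \xi_b\in E_b.$$
From now on, block $b$ refers to the coordinates $(\theta_b,\xi_b)$, whose origin is $c$. Define
$$t=\sum_b\theta_b,\qquad \ell_{bj}=a_j^\intercal\xi_b-\theta_b.$$
Then $B=\{t=1,\ \text{all }\ell_{bj}\le0\}$. The inequalities $\ell_{bj}\le0$ are the facets of $K_0$ through $c$, which we call *side facets*.

After $H$ is fixed, we choose a small $\lambda>0$ and put
$$M=\{t=\tfrac12,\ \text{all }\ell_{bj}\le\lambda\},\qquad K=\operatorname{conv}(K_0\cup M).$$
Substituting $\theta_b+\lambda$ for $\theta_b$ shows that $M$ is a homothetic copy of $B$. Its vertices lie within $O(\lambda)$ of those of $\frac12(c+B)$. Let $M_{bj}$ be its facet on which $\ell_{bj}=\lambda$. Three kinds of points of $M$ will be found.

- The point $r^{bj}$ has $\theta_b=\frac12$ and $\xi_b=(\frac12+\lambda)a_j$, and is zero in all other blocks. It lies in the relative interior of $M_{bj}$ and satisfies all other side facets.
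- The point $d^{bj}$ is the vertex average of $M_{bj}\cap M_{b,j+1}$.
- For $J=(j_1,\dots,j_k)$, the point $s^J$ is the vertex average of $M_J=\bigcap_bM_{bj_b}$. It has $\theta_b=\frac1{2k}$ and $\xi_b=(\frac1{2k}+\lambda)a_{j_b}$ for all $b$.

The columns of $Z$ are the unit vectors, the points of $V$, the point $c$, the vertices of $M$, and for each $(b,j)$ a further $N$ copies of
$$r^{bj}+\frac{(k-1)n+2}{N}\,(r^{bj}-\bar r^{bj}).$$
Here $\bar r^{bj}$ is the average of the $(k-1)n+2$ vertices of $M_{bj}$. For a suitable $N=O(1/\lambda)$, this extra column lies in the relative interior of $M_{bj}$. Hence the central solver returns $r^{bj}$, $d^{bj}$ and $s^J$ when the optimal face is $M_{bj}$, $M_{bj}\cap M_{b,j+1}$ and $M_J$, respectively.

The instance is $\min\{-Zx\mid x\ge0,\ \mathbf 1^\intercal x=1\}$ with $y^{\rm UB}=0$.

**Lemma 4.2.** *For small $\lambda$, the anchor points are $e^1,\dots,e^p$, we have $y^{\rm UB}=y^{\rm N}$, and the MCS is $K$. It has at most $2kn+3k+2$ vertices and $k(k+2)n+6k$ facets. For $n=3$ it has exactly $2p+2$ vertices and $3p$ facets. All weights selected by the algorithm are strictly positive.*

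*Proof.* All columns other than the unit vectors lie in $\Pi$, which gives the anchor points and the nadir point. Setting a positive coordinate of a column to zero gives a point of $\operatorname{conv}\{0,e^1,\dots,e^p\}$. Hence the MCS is the convex hull of $0$ and the columns, which is $K$.

The polytope $\operatorname{conv}(B\cup M\cup\{c\})$ consists of a frustum and a pyramid glued along $M$. Apart from $B$, its facets are the $2kn$ inequalities $\ell_{bj}\le2\lambda t$ and $\ell_{bj}\le2\lambda(1-t)$. The counts follow by stacking.

The facets $z_i\ge0$ of the IPS have distance zero. Any other facet reads $w^\intercal z\le1$ with $w\le\mathbf 1$. If $w_i\le0$, then $w^\intercal z<1$ on $\Pi$. The facet would then lie in $\operatorname{conv}\{e^j\mid j\ne i\}$, whose dimension is too small. □

The additional variables in the MCS formulation of [1] are therefore zero in every iteration.

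## 5 Results

Sections 5.1 to 5.3 follow a run through three phases. The second phase leaves a slack of $\lambda$ outside every side facet. An average of $k$ side facets then has about the same slack but a shorter normal, and hence a larger distance. In the third phase this makes the algorithm visit $n^k$ such averages. Section 5.4 counts the vertices of the MCS.

### 5.1 The algorithm first obtains $K_0$

We refer to $\nu^\intercal z\le\nu^\intercal c$ as the *top cut*. Using the weight $\nu$ returns $c$ and adds this cut.

**Lemma 5.1.** *For a suitable $H$ there is a finite family of halfspaces, independent of $\lambda$, each of which contains $K_0$ and has $c$ in its interior, such that the following holds. For small $\lambda$ and $\varepsilon$, every run reaches a state in which ${\rm IPS}=K_0$ and the OPS consists of the top cut and members of this family, including all walls.*

*Proof.* For $n=3$ the walls belong to the initial box, and the first weight is $\nu$. So let $n\ge5$.

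Let $\mathcal A$ consist of $0$ and all averages of nonempty subsets of $\{e^1,\dots,e^p\}\cup V$. Consider the unit normals of the box and the unit facet normals of all full-dimensional polytopes $\operatorname{conv}A$ with $A\subseteq\mathcal A$. Choose $\kappa>0$ smaller than the distance between any two distinct such normals.

Each wall $F$, with unit normal $w_F$, contains a unit vector $e$ but not $o$. After decreasing $\kappa$, we therefore have $w^\intercal(e-o)>\kappa$ whenever $\|w-w_F\|\le\kappa$. For $H<\kappa$, it follows that no IPS facet through $c$ has its unit normal within $\kappa$ of $w_F$.

Assume inductively that all points found so far lie in $\mathcal A\cup\{c\}$. In each of the following two cases, some unvisited facet has distance at least $\Delta$, for a constant $\Delta>0$ that does not depend on the small parameters $H$ and $\lambda$.

1. *A vertex $v$ of $L$ is missing.* It has positive distance to $\operatorname{conv}((\mathcal A\setminus\{v\})\cup\{o\})$, and the IPS lies within $H$ of this set. The IPS contains a fixed ball and lies in the unit box. Hence $v$ violates some facet by a fixed amount.
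2. *The IPS contains $L$, but a wall $F$ is missing from the OPS.* Then $F$ is a facet of the IPS, and all unit normals of the OPS are at least $\kappa$ away from $w_F$. By compactness, the OPS contains a fixed ball around a relative interior point of $F$.

Put $\kappa'=\min\{\kappa,\Delta/(2\sqrt p)\}$. Before $c$ is found, $\nu$ is the only possible unit facet normal within $\kappa'$ of $\nu$. A facet with such a normal $w$ that appears later is evaluated with the top cut. Its distance is then at most $\max_{\rm OPS}w^\intercal(z-c)\le\kappa'\sqrt p<\Delta$.

So in both cases the selected unit weight $w$ is $\nu$ or is further than $\kappa'$ from $\nu$. In the latter case $\max_Lw^\intercal z-w^\intercal o$ is at least a positive constant, because $o$ lies in the relative interior of $B$. For small $H$ and $\lambda$, neither $c$ nor a point of $M$ is optimal. The solver thus returns a point of $\mathcal A$, and the cut has $c$ in its interior. This continues the induction.

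Only finitely many facets can occur in this way, and they do not depend on $\lambda$. So eventually neither case applies. If $c$ is still missing at that time, then ${\rm IPS}=L$. Its facet $B$ has distance at least $H$ and its other facets are facets of $K$, so $B$ is eventually selected. □

We call the members of this family, the top cut and the facets of $L$ other than $B$ the *early halfspaces*. The top cut has $B$ in its interior, and the others have $c$ in their interior. Moreover, the walls have the form $\ell_{bj}\le\sigma_{bj}(1-t)$ with $\sigma_{bj}>0$. Hence there is a constant $0<\sigma\le\min\sigma_{bj}$ with the following property.

**(E)** For $z\in B$ and $0<\tau\le\frac12$, every early halfspace contains the ball of radius $\sigma\tau$ around $\tau c+(1-\tau)z$.

Below, $\lambda$ is sufficiently small, and all constants, including those in $O(\cdot)$, are independent of $\lambda$.

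### 5.2 The side facets leave a uniform slack

From now on the IPS will be $\operatorname{conv}(K_0\cup U)$ for a finite set $U\subseteq M$. By stacking, each of its facets is a facet of $L$ or a *cap facet*, that is, a facet of $\operatorname{conv}(B\cup\{c\}\cup U)$ other than $B$. Selecting a facet of $L$ only adds an early halfspace to the OPS. We call $c$, the vertices of $B$ and the points of $U$ the *generators*. A generator is *tight* for a facet if it lies on it.

Write a cap facet as $\psi\le0$, where
$$\psi=\varphi-\gamma(1-t),\qquad \varphi=\sum_b\varphi_b,\qquad \varphi_b=u_b^\intercal\xi_b-\mu_b\theta_b.$$
Validity on $B$ means that $\mu_b\ge0$ and $u_b\in\mu_b\operatorname{conv}\{a_1,\dots,a_n\}$. In particular, $\|u_b\|\le\mu_b$. We normalize to $\sum_b\mu_b=1$, so that $\varphi$ is a convex combination of the $\ell_{bj}$. The facet is valid at $c$ and contains $c$ or a point of $M$, so $0\le\gamma\le2\lambda$.

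The gradient of $\psi$ with respect to $z$ has component $(1/k-\gamma)/H$ along $\nu$ and component $u_b/\rho$ in $E_b$. Its remaining component lies in the span of the differences $g_b-g_{b'}$. These subspaces are orthogonal, so
$$\|\nabla\psi\|^2\ge\frac{(1/k-\gamma)^2}{H^2}+\frac1{\rho^2}\sum_b\|u_b\|^2,\tag{2}$$
with equality if all $\mu_b$ are equal.

Suppose that the OPS contains the walls and implies $\varphi\le\lambda$. At its points with $t\le1$ we have $\psi\le\varphi\le\lambda$. At its points with $t>1$, the walls give $\psi\le(\sigma-\gamma)(1-t)\le0$. For a facet evaluated with such an OPS, we obtain
$$\text{distance}\le\lambda/\|\nabla\psi\|.\tag{3}$$

**Lemma 5.2.** *If $U$ consists of points $r^{bj}$ only, then every cap facet has one of the following types.*

- *Type I: $\psi=\ell_{bj}$ with $r^{bj}\notin U$.*
- *Type II: $\psi=(1-\eta)\ell_{bj}+\eta\,\ell_{b,j\pm1}$ with $r^{bj}\in U$ and $0<\eta=O(\lambda)$.*
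- *Type III: $\psi=\frac1{|I|}\big(\sum_{b\in I}\ell_{bj_b}-2\lambda(1-t)\big)$ for a nonempty set $I$ of blocks, with $r^{bj_b}\in U$ for all $b\in I$.*

*Proof.* Every generator other than $c$ is nonzero in exactly one block.

Let $\gamma=0$. The hyperplane $\psi=0$ is then a linear subspace spanned by such generators, so it contains all blocks but one. Thus $\psi=\varphi_b$ for some $b$. This function defines an edge of the polygon obtained from $R$ by adding the points $(1+2\lambda)a_j$ with $r^{bj}\in U$. These edges give types I and II.

Let $\gamma>0$. The hyperplane then misses $c$, so it contains $p$ linearly independent generators, three in each block. If those of block $b$ are all vertices of $B$, then $\varphi_b=0$.

Otherwise $\varphi_b(r^{bj})=\gamma/2>0$ for some $j$, so $u_b^\intercal a_j>\mu_b/(1+2\lambda)$. Together with $\|u_b\|\le\mu_b$, this gives $\|u_b/\mu_b-a_j\|=O(\sqrt\lambda)$. Hence $\varphi_b$ is negative at all generators of the block, except possibly $r^{bj}$ and the two ends of edge $j$. These three must be tight, so $\varphi_b=\mu_b\ell_{bj}$ and $\lambda\mu_b=\gamma/2$. This gives type III. □

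**Lemma 5.3.** *For $\varepsilon$ below a positive constant, every run reaches a state in which $U$ is the set of all $r^{bj}$, and the OPS consists of early halfspaces and all cuts $\ell_{bj}\le\lambda$. In this state every facet of type III satisfies (3), also under CUR.*

*Proof.* Start from the state of Lemma 5.1. Assume inductively that $U$ consists of points $r^{bj}$, and that the OPS consists of early halfspaces and the cuts $\ell_{bj}\le\lambda$ with $r^{bj}\in U$.

A facet of type II or III appears only once the cuts of its points $r^{bj}$ are present. Its distance is therefore $O(\lambda)$, and (3) holds for type III.

If $r^{bj}\notin U$, then $\ell_{bj}\le0$ is a facet of the IPS. Take the midpoint of $c$ and the vertex average of $B\cap\{\ell_{bj}=0\}$. It lies on this facet, and all other $\ell_{b'j'}$ are below a negative constant there. By (E), the OPS contains a ball of constant radius around it. So the distance of the facet is at least a positive constant.

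As long as a side facet remains, the algorithm thus selects a side facet or a facet of $L$. The maximum of $\ell_{bj}$ over $K$ is $\lambda$, attained exactly on $M_{bj}$. Selecting this side facet therefore adds $r^{bj}$ and the cut $\ell_{bj}\le\lambda$. □

### 5.3 The slack forces $n^k$ expansions

For $J=(j_1,\dots,j_k)$ define
$$\psi_J=\frac1k\Big(\sum_b\ell_{bj_b}-2\lambda(1-t)\Big),\qquad G^2=\frac1{k^2H^2}+\frac1{k\rho^2},\qquad \delta^*=\frac{(1-\sqrt\lambda)\lambda}{G}.$$
We call a state from Lemma 5.3 onwards *regular* if the following two conditions hold.

- $U$ consists of all $r^{bj}$, some $d^{bj}$ and some $s^J$.
- Every inequality of the OPS is early, is implied by the cuts $\ell_{bj}\le\lambda$, or reads $\psi_J\le(1-\frac1k)\lambda$ with $s^J\in U$.

**Lemma 5.4.** *In a regular state with $s^J\notin U$, the inequality $\psi_J\le0$ is a facet of the IPS with distance at least $\delta^*$.*

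*Proof.* The inequality holds on $B$, at $c$ and at every $r^{bj}$. At a point $d^{bj}$, or $s^{J'}$ with $J'\ne J$, one of the functions $\ell_{1j_1},\dots,\ell_{kj_k}$ is below a negative constant and the others are at most $\lambda$. So it holds there as well. It is tight at the points $r^{bj_b}$ and at the ends of the edges $j_b$ of $B$. These are $3k$ linearly independent points, so the inequality is a facet.

Let $z$ be the point with $\theta_b=(1-\sqrt\lambda)/k$ and $\xi_b=(\theta_b+\lambda)a_{j_b}$ for all $b$. It lies within $O(\lambda)$ of $\sqrt\lambda\,c+(1-\sqrt\lambda)B$, so it satisfies the early halfspaces by (E). We have $\ell_{bj_b}(z)=\lambda$, and all other $\ell_{bj}(z)$ are below a negative constant. In particular, $\psi_{J'}(z)<0$ for $J'\ne J$. Hence $z\in{\rm OPS}$.

Finally, $\psi_J(z)\ge(1-\sqrt\lambda)\lambda$, and the equality case of (2) gives $\|\nabla\psi_J\|\le G$. □

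**Lemma 5.5.** *In a regular state, a cap facet with distance at least $\delta^*$ has type II or equals $\psi_J\le0$ for some $J$ with $s^J\notin U$.*

*Proof.* Let $\psi\le0$ be such a facet, not of type II. Either it was present in the state of Lemma 5.3 and has type III, or it appeared later. In both cases (3) holds. Combining (2) and (3) gives
$$\sum_b\|u_b\|^2\le\frac1k+O(\sqrt\lambda).\tag{4}$$
We distinguish three cases.

1. *Some $d^{bj}$ is tight.* Then $\varphi(d^{bj})=\gamma/2\ge0$. Up to $O(\lambda)$, the coordinates of $d^{bj}$ are half the average of certain vertices of $B$, namely one vertex of polygon $b$ and all vertices of the other polygons. As $\varphi\le0$ on $B$, we get $\varphi\ge-O(\lambda)$ at each of these vertices.

   Averaging over a polygon $b'\ne b$ gives $\mu_{b'}=O(\lambda)$, so $\mu_b=1-O(\lambda)$. The vertex of polygon $b$ then gives $\|u_b\|\ge\cos(\pi/n)-O(\lambda)$. By (1), this contradicts (4).

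2. *Some $s^J$ is tight.* Put $\omega_b=\mu_b-u_b^\intercal a_{j_b}\ge0$ and $\omega=\sum_b\omega_b$. Then
   $$\varphi(s^J)=\lambda-\Big(\frac1{2k}+\lambda\Big)\omega,\qquad \varphi(r^{bj_b})=\lambda\mu_b-\Big(\frac12+\lambda\Big)\omega_b.$$
   From $\varphi(s^J)\ge0$ we get $\omega\le2k\lambda$. Since $\mu_b\le\|u_b\|+\omega_b$, inequality (4) gives $\sum_b(\mu_b-\frac1k)^2=O(\sqrt\lambda)$. Hence $\frac1{2k}\le\mu_b\le\frac34$ and $\|u_b-\mu_ba_{j_b}\|=O(\sqrt\lambda)$ for all $b$. So the only generators that can be tight are $c$, $s^J$, the points $r^{bj_b}$ and the ends of the edges $j_b$.

   For every block $b$ with $\omega_b\ge\omega/k$ we have
   $$\varphi(s^J)-\varphi(r^{bj_b})\ge\lambda(1-\mu_b-\omega)>0.$$
   Both points have $t=\frac12$, so $r^{bj_b}$ is not tight.

   If $\omega=0$, this applies to all blocks. Moreover $\gamma=2\lambda$, so $c$ is not tight. This leaves at most $2k+1<p$ tight generators, which is too few for a facet.

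   If $\omega>0$, take a block with $\omega_b\ge\omega/k$. The average of $\varphi$ over the two ends of edge $j_b$ is $-\omega_b<0$, so at most one end is tight. Thus at most two tight generators are nonzero in block $b$, and a nonzero linear function of $(\theta_b,\xi_b)$ alone vanishes on the facet. Then $\psi$ is a multiple of this function, which contradicts $u_{b'}\ne0$ for $b'\ne b$.

3. *No $d^{bj}$ and no $s^J$ is tight.* Then the facet was already a facet in the state of Lemma 5.3, so it has type III. Here $\sum_b\|u_b\|^2=1/|I|$, and (4) forces $|I|=k$. Thus $\psi=\psi_J$ for some $J$, and $s^J\notin U$ because $\psi_J(s^J)>0$. □

We can now count the expansions.

**Theorem 5.1.** *Let $p=3k$. Consider the WSS sandwich algorithm with $y^{\rm UB}=y^{\rm N}$, the central solver, and SOL or CUR, where ties between facets are broken arbitrarily.*

*(a) There is an absolute constant $C_0$ with the following property. For every $k\ge5$ there is a rational MOLP of size polynomial in $p$, whose MCS has $2p+2$ vertices and $3p$ facets, on which every run with $0\le\varepsilon\le p^{-C_0}$ makes at least $3^{p/3}$ expansions.*

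*(b) For every $k\ge2$ and $n\ge5$ there is an MOLP with real data, whose MCS has at most $2kn+3k+2$ vertices and $k(k+2)n+6k$ facets, on which every run with sufficiently small $\varepsilon\ge0$ makes at least $n^{p/3}$ expansions.*

*Proof.* Take the instance of Section 4, and let $\varepsilon<\delta^*$ be small enough for Lemmas 5.1 and 5.3. The state of Lemma 5.3 is regular. In a regular state in which some $s^J$ is missing, the algorithm does not stop, by Lemma 5.4. By Lemma 5.5 it selects one of the following.

- A facet of $L$, which adds an early halfspace.
- A facet of type II. Its optimal face is $M_{bj}\cap M_{b,j\pm1}$, with value $\lambda$. This adds $d^{bj}$ or $d^{b,j-1}$, and a cut that is implied by the cuts $\ell_{bj}\le\lambda$.
- A facet $\psi_J\le0$. Its optimal face is $M_J$, with value $(1-\frac1k)\lambda$. This expands the IPS by $s^J$.

In each case the state remains regular. There are finitely many such facets and none is selected twice. Hence all $n^k$ points $s^J$ are added, one at a time. With Lemma 4.2 this proves (b).

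For $n=3$, the early halfspaces are those of the box and the top cut, and $H$, $\rho$ and $\sigma$ can be taken inverse-polynomial in $p$. All constants in Sections 4.2, 5.2 and 5.3 are polynomially bounded in $p$, $1/H$, $1/\rho$ and $1/\sigma$, as are the reciprocals of the positive lower bounds used there. So we can take $\lambda$ to be a fixed negative integer power of $p$. Then $N$ and $1/\delta^*$ are polynomially bounded, and the columns are rational with $O(\log p)$ bits per entry. This proves (a). □

**Remark.** Returning a vertex of $\mathcal X$ does not prevent this behaviour. Put all $r^{bj}$, then all $d^{bj}$ and then all $s^J$ in front of the columns of $Z$, and let the solver return the first optimal column. On the faces of $M$ used above it returns the same points as before, and in Lemma 5.1 it returns points of $\mathcal A\cup\{c\}$. The MCS and the lower bounds are unchanged, although the MOLP now has more than $n^k$ variables.

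### 5.4 Maximum number of vertices of the MCS

**Theorem 5.2.** *Let an MOLP with $p\ge2$ objectives have a bounded nondominated set with $m\ge1$ vertices, and let $y^{\rm UB}\ge y^{\rm N}$. Then*
$$q\le2^p+(m-1)\big(2^{\lceil p/2\rceil}-1\big)\big(2^{\lfloor p/2\rfloor}-1\big).$$
*For all $m$ and $p$, some instance attains this bound.*

*Proof.* Let $z^1,\dots,z^m\ge0$ be the nondominated vertices. For $S\subseteq\{1,\dots,p\}$, let $z^v_S$ equal $z^v$ on $S$ and zero elsewhere. Then $K$ is the convex hull of the points $z^v_S$, which proves the bound for $m=1$. Let $m\ge2$, and put
$$h=\lfloor p/2\rfloor,\qquad \Lambda=2^{p-h}+2^h-1.$$
The claimed bound equals $m(2^p-\Lambda)+\Lambda$.

For $u\ne v$, let $A(u,v)$ be the set of coordinates $i$ for which $z^u_i>z^v_i$, or $z^u_i=z^v_i$ and $u<v$. The sets $A(u,v)$ and $A(v,u)$ are complementary. Let $D_v$ be the family of all sets that are contained in some $A(u,v)$.

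Represent each nonzero vertex of $K$ as $z^v_S$, with $S$ its support and $v$ minimal. Then $S\notin D_v$. Indeed, suppose that $S\subseteq A(u,v)$. If $z^u_S=z^v_S$, then $u<v$, contrary to the choice of $v$. Otherwise some coordinate of $z^v_S$ can be both increased and decreased within $K$, so it is not a vertex. Thus $q\le1+\sum_v(2^p-|D_v|)$, and it suffices to prove
$$\sum_v(\Lambda-|D_v|)\le\Lambda-1.\tag{5}$$

Call $v$ *light* if $|A(u,v)|\le p-h$ for all $u\ne v$. Any other $v$ has $|D_v|\ge2^{p-h+1}>\Lambda$, so its term is negative. If at most one $v$ is light, then (5) follows from $\emptyset\in D_v$.

Otherwise, restrict attention to light indices. All sets $A(u,v)$ then have size $h$ or $p-h$. For given $v$, let $\alpha_v$ be the largest of these sizes, and let $\beta_v$ be the number of coordinates that lie in none of these sets. Each coordinate orders the light indices linearly, so $\sum_v\beta_v=p$.

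Start with a largest set $A(u,v)$ and add the others one at a time. A set with $i$ new coordinates contributes at least $2^h(1-2^{-i})$ new subsets. Since $1-2^{-i}$ is subadditive,
$$|D_v|\ge2^{\alpha_v}+2^h\big(1-2^{-(p-\alpha_v-\beta_v)}\big).\tag{6}$$
If $\alpha_v=p-h$, then $\beta_v\le h$ and the term of $v$ in (5) is at most $2^{\beta_v}-1$. By convexity, such terms add up to

- at most $2^h+2^i-2$ if their $\beta_v$ sum to $h+i$ with $0\le i\le h$;
- at most $2^{h+1}-1$ if their $\beta_v$ sum to $2h+1$.

This proves (5) if $\alpha_v=p-h$ for all light $v$.

In the remaining case $p=2h+1$, so $\Lambda-1=3\cdot2^h-2$. Exactly one light $v$ has $\alpha_v=h$, as $A(u,v)$ and $A(v,u)$ cannot both have size $h$. Write $\beta=\beta_v\le h+1$. By (6), the term of this $v$ is at most $2^h-1+2^{\beta-1}$. For $\beta\ge1$, the sum in (5) is at most
$$2^{h+1}-3+2^{\beta-1}+2^{h+1-\beta}\le3\cdot2^h-2.$$
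For $\beta=0$, the term is an integer and hence at most $2^h-1$. The sum is again at most $3\cdot2^h-2$. This proves (5).

To attain the bound, let the first $h$ coordinates of $z^v$ equal $v$ and the other coordinates equal $m^2+1-v^2$, for $v=1,\dots,m$. Take $\mathcal Y=-\operatorname{conv}\{z^1,\dots,z^m\}$ and $y^{\rm UB}=0$.

There are $2^p-\Lambda$ sets $S$ that meet both groups of coordinates. For such an $S$, take a weight that is negative outside $S$ and positive on $S$, with sums $2v$ and $1$ on the two parts of $S$. Its unique maximizer is $z^v_S$, so $S$ is the support of $m$ vertices. Each of the other $\Lambda$ sets is the support of one vertex. □

## 6 Discussion

We have examined two estimates behind the complexity bound of [1]. The estimate $q\le m2^p$ improves to $m+3$, $3m+5$ and $9m+7$ for two, three and four objectives, and Theorem 5.2 gives the best possible value for every $p$.

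The bound of $2^q$ expansions can be improved at most in its base. Theorem 5.1(a) gives $3^{(q-2)/6}>1.2^{\,q-2}$ expansions with fewer than $\frac32q$ facets. In these instances the criterion space is normalized, the nadir point is known and no dominated point is ever found. The wasted effort comes from efficient points that are not vertices. With a solver that returns vertices of the MCS, the same instances need at most $q+f=5p+2$ iterations [3]. Lexicographic optimization can thus save an exponential factor that the exact distance calculation does not.

Our lower bounds have some limitations. They rely on exact ties in the WSS problems and on the solvers described above. They cover SOL and CUR, and we make no claim about the heuristic SUB of [1]. For fixed $p$, a gap remains between our exponent $p/3$ and the exponent $\lfloor p/2\rfloor$ of [1]. The number of expansions is linear in $q$ for $p\le3$ and can be quadratic in $q+f$ for $p=6$. Our construction does not cover $p=4$ and $p=5$.
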